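\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[A span criterion for conjugate phase retrieval]{A span criterion for conjugate phase retrieval in a complex shift-invariant space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Conjugate phase retrieval asks whether a complex-valued function can be recovered from magnitude data, apart from a constant phase and a conjugation. For a shift-invariant space with a compactly supported real generator, Chen and Wang described the recoverable functions by two conditions on their coefficients. We give a short, self-contained proof of their theorem. It rests on a single criterion: in every block of coefficients longer than the support of the generator, one of the two end coefficients lies in the real span of the interior ones. Sufficiency follows by induction on the length of the block, and necessity by applying an orthogonal map to a tail of the function. We also recover their sampling theorems. For splines of order $N$, one Wronskian identity shows that $2N-1$ magnitudes of the function and $2N-5$ magnitudes of its derivative per unit interval suffice.
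\end{abstract}

\maketitle

\noindent{\bf Keywords} conjugate phase retrieval; shift-invariant space; orthogonal map; B-spline; Hermite sampling.

\section{Introduction}

This paper concerns the recovery of a function $f$ in the complex shift-invariant space
\begin{equation*}
\mathcal S(\phi):=\Big\{\sum_{k\in\Z}c_k\phi(\cdot-k),\ c_k\in\C\Big\}
\end{equation*}
from values of $|f|$, and possibly of $|f'|$. The generator $\phi$ is real-valued, continuous and compactly supported, and the coefficients are unrestricted. Such data cannot separate $f$ from $zf$ or $z\bar f$ with $|z|=1$. We call $f$ \emph{conjugate phase retrievable} if these are the only functions in $\mathcal S(\phi)$ with the same magnitude as $f$ on $\R$.

Recovery up to this ambiguity was studied for entire functions by McDonald \cite{McD}, and for vectors measured by real frames by Evans and Lai \cite{EL}. Later work treats the Paley--Wiener space \cite{LLW}, vector-valued functions \cite{CCS}, Gaussian generators \cite{CC} and signals on graphs \cite{CWX}. For compactly supported generators, the real problem is governed by runs of zero coefficients \cite{CCSW}, and the complex problem for the hat function is solved in \cite{CCS}.

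Chen and Wang \cite[Theorem 2.1]{CW} characterized the conjugate phase retrievable functions in $\mathcal S(\phi)$ when recovery is possible on each unit interval. Their proof splits $f$ into a middle part and two tails, each tail being real up to a phase. It calls on the real theorem of \cite{CCSW} and a projection theorem of \cite{CCS}, and distinguishes several cases in each direction. In Section \ref{global.sec} we prove the characterization without the splitting, the cases, or either theorem; see Theorem \ref{global.thm}. The new ingredient is the symmetric condition \eqref{span.eq}. It lets a block of coefficients be completed from whichever end is convenient, so we need no starting point or direction of propagation. The statement printed in \cite{CW} omits an independence hypothesis that its proof uses, and it needs an adjustment for some infinite sequences. Examples \ref{dep.ex} and \ref{inf.ex} show that it is false without these two corrections.

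The tools we combine with \eqref{span.eq} are familiar. Viewing the ambiguity as an orthogonal map of $\R^2$ comes from \cite{CCS}, and matching local solutions on overlaps is used in \cite{CCSW,CW,CWX,LLW}. Reflecting one part of a configuration is a standard obstruction in rigidity theory \cite{Hen}. Induction on the length of a block parallels the extension of a band matrix one diagonal at a time \cite{DG}.

In Section \ref{sampling.sec} we deduce the sampling theorems of \cite{CW} for generators with a spanning property. In Section \ref{spline.sec} we prove their Hermite sampling theorem for splines; see Theorem \ref{spline.thm}. There the identity \eqref{wronskian.eq} replaces the inductions on polynomial coefficients in \cite{CW}.

\section{From local to global conjugate phase retrieval in a complex shift-invariant space}\label{global.sec}

We regard $\C$ as a real plane with inner product $\langle a,b\rangle=\Re(a\bar b)$. Its orthogonal group $O(2)$ consists of the maps $a\mapsto za$ and $a\mapsto z\bar a$ with $|z|=1$. Put $I_j=(j,j+1)$ for $j\in\Z$. The space $\mathcal S(\phi)$ is \emph{locally conjugate phase retrievable} on $I_j$ if any $f,g\in\mathcal S(\phi)$ with $|f|=|g|$ on $I_j$ satisfy $g=Uf$ on $I_j$ for some $U\in O(2)$.

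The \emph{support length} $L$ of $\phi$ is the least length of an interval with integer endpoints outside which $\phi$ vanishes. After an integer shift, we take this interval to be $[0,L]$. For $f=\sum_kc_k\phi(\cdot-k)$ we then have
\begin{equation}\label{local.eq}
f(x)=\sum_{j-L<k\le j}c_k\phi(x-k),\qquad x\in I_j.
\end{equation}
These $L$ coefficients are determined by the restriction of $f$ to $I_j$ exactly when
\begin{equation}\label{indep.eq}
\phi,\ \phi(\cdot+1),\ \ldots,\ \phi(\cdot+L-1)\ \text{ are linearly independent on }(0,1).
\end{equation}

For $J\subset\R$, let $V(J)$ be the real span of the coefficients $c_k$ with $k\in J\cap\Z$, and write $V_{m,n}=V(\{m+1,\ldots,n-1\})$. To state the conditions of \cite{CW}, set
\begin{gather*}
K_-=\inf\{k:c_k\ne0\},\qquad K_+=\sup\{k:c_k\ne0\},\\
\kappa_-=\sup\{k:V((-\infty,k])\ne\C\},\qquad
\kappa_+=\inf\{k>\kappa_-:V([k,\infty))\ne\C\},
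\end{gather*}
and $\mathcal K(f)=(\kappa_-,\kappa_+)\cap\Z$. Here $k$ ranges over $\Z$, $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Thus $\kappa_\pm$ delimit the maximal tails that are real up to a phase.

\begin{theorem}\label{global.thm}
Let $\phi$ be a real-valued continuous function of support length $L\ge2$ satisfying \eqref{indep.eq}, and suppose that $\mathcal S(\phi)$ is locally conjugate phase retrievable on every $I_j$. For a nonzero $f=\sum_kc_k\phi(\cdot-k)$, the following are equivalent.
\begin{itemize}
\item[(a)] $f$ is conjugate phase retrievable.
\item[(b)] The coefficients satisfy
\begin{equation}\label{span.eq}
c_m\in V_{m,n}\quad\text{or}\quad c_n\in V_{m,n}\qquad\text{whenever }n-m\ge L.
\end{equation}
\item[(c)] The coefficients satisfy
\begin{equation}\label{cw1.eq}
\sum_{l=0}^{L-2}|c_{k+l}|\ne0\qquad\text{for }K_--L+1<k<K_++1
\end{equation}
and, if $\mathcal K(f)\ne\emptyset$,
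\begin{equation}\label{cw2.eq}
\sum_{k-L+2\le n_1<n_2\le k}|\Im(c_{n_1}\overline{c_{n_2}})|\ne0\qquad\text{for }\kappa_-+1\le k\le\kappa_++L-3.
\end{equation}
\end{itemize}
The implications {\rm(a)}$\Rightarrow${\rm(b)}$\Leftrightarrow${\rm(c)} need neither \eqref{indep.eq} nor local retrievability.
\end{theorem}

The theorem of Chen and Wang is the equivalence of (a) and (c) for $L\ge3$. We state the passage from local to global as a lemma, since it is used again for sampling.

\begin{lemma}\label{glue.lem}
Let $(c_k)$ satisfy \eqref{span.eq}, and let $(d_k)$ be another complex sequence. Say that $U\in O(2)$ \emph{fits} a set $J$ if $d_k=Uc_k$ for all integers $k\in J$. If each set of $L$ consecutive integers is fitted by some map, then so is $\Z$.
\end{lemma}

\begin{proof}
Two maps that fit $J$ agree on $V(J)$. We show by induction on $n-m$ that every interval $[m,n]$ is fitted. For $n-m<L$ this is the hypothesis. For $n-m\ge L$, let $U$ fit $[m,n-1]$ and let $U'$ fit $[m+1,n]$. They agree on $V_{m,n}$. Hence $U$ fits $[m,n]$ if $c_n\in V_{m,n}$, and $U'$ fits $[m,n]$ if $c_m\in V_{m,n}$.

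Now take a finite interval $J$ with $V(J)=V(\Z)$ and a map $U$ that fits it. Any map fitting a larger interval agrees with $U$ on $V(\Z)$. So $U$ fits all larger finite intervals, and therefore $\Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global.thm}]
(b)$\Rightarrow$(a). Let $g=\sum_kd_k\phi(\cdot-k)$ satisfy $|g|=|f|$. For each $j$ there is $U_j\in O(2)$ with $g=U_jf$ on $I_j$. As $\phi$ is real, \eqref{local.eq} and \eqref{indep.eq} give $d_k=U_jc_k$ for $j-L<k\le j$. By Lemma \ref{glue.lem}, $g=Uf$ for a single $U\in O(2)$.

\smallskip
(a)$\Rightarrow$(b). Suppose that $n-m\ge L$ and that $V=V_{m,n}$ contains neither $c_m$ nor $c_n$. For $R\in O(2)$ fixing $V$ pointwise, put
\[
g_R=\sum_{k<n}c_k\phi(\cdot-k)+\sum_{k\ge n}(Rc_k)\phi(\cdot-k).
\]
Then $g_R=f$ on $(-\infty,n]$. On $[n,\infty)$ only indices $k>m$ contribute, so $g_R=Rf$ there. Thus $|g_R|=|f|$.

Since $L$ is minimal, there are $x\in I_{m+L-1}$ and $y\in I_n$ with $\phi(x-m)\ne0$ and $\phi(y-n)\ne0$. We have $x<n<y$, and \eqref{local.eq} gives
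\[
f(x)\in c_m\phi(x-m)+V,\qquad f(y)\in c_n\phi(y-n)+V.
\]
So the components $u,v$ of $f(x),f(y)$ in $V^\perp$ are nonzero. We may choose $R$ to send $v$ to a positive multiple of $u$, or to a negative one. The two choices give different values of $\langle g_R(x),g_R(y)\rangle=\langle f(x),Rf(y)\rangle$. But under (a), both values would equal $\langle f(x),f(y)\rangle$.

\smallskip
(b)$\Leftrightarrow$(c). Call a set of $L-1$ consecutive integers a \emph{window}, and for $l\in\Z$ put
\[
r(l)=\min\{\dim V((-\infty,l]),\ \dim V([l,\infty))\}.
\]
By definition, $r(l)\ge1$ exactly when $K_-\le l\le K_+$, and $r(l)=2$ exactly when $l\in\mathcal K(f)$. Condition \eqref{cw1.eq} says that $V(W)\ne\{0\}$ for each window $W$ meeting $[K_-,K_+]$. Condition \eqref{cw2.eq} says that $V(W)=\C$ for each window meeting $\mathcal K(f)$. So (c) reads
\begin{equation}\label{rank.eq}
\dim V(W)\ge r(l)\qquad\text{for all windows $W$ and all }l\in W.
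\end{equation}

If \eqref{span.eq} fails for $m,n$, then $V_{m,n}\ne\C$, so $V_{m,n}=\R c_l$ for some $m<l<n$, possibly with $c_l=0$. Since $c_m,c_n\notin\R c_l$, we have $r(l)>\dim V_{m,n}$. Any window $W$ with $l\in W\subset(m,n)$ then violates \eqref{rank.eq}. Conversely, if \eqref{rank.eq} fails for $W$, then coefficients outside $V(W)$ occur on both sides of $W$. The nearest ones, $c_m$ and $c_n$, have $n-m\ge L$ and $V_{m,n}=V(W)$, so they violate \eqref{span.eq}.
\end{proof}

We remark that the proof of (a)$\Leftrightarrow$(b) applies unchanged to coefficients in $\R^d$, with $O(d)$ in place of $O(2)$. For $d=1$, condition \eqref{span.eq} forbids $L-1$ consecutive zeros between two nonzero coefficients, which is the criterion of \cite{CCSW}.

Next we explain the two corrections to the wording of \cite[Theorem 2.1]{CW}. Hypothesis \eqref{indep.eq} is not listed there. It is used in the proof when the coefficients in \eqref{local.eq} are read off from $f$, and local linear independence is described in \cite[Section 3.1]{CW} as a consequence of local retrievability. It is not a consequence, and it cannot be dropped.

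\begin{example}\label{dep.ex}
Let $h(x)=\max(1-|x-1|,0)$ and $\phi=h+h(\cdot-1)$, so that $L=3$. On $I_j$, a function in $\mathcal S(\phi)$ has the form $a+bx$, and its magnitude determines the Gram matrix of $a,b$. Hence $\mathcal S(\phi)$ is locally conjugate phase retrievable. The space contains $h=\sum_{k\ge0}(-1)^k\phi(\cdot-k)$. The function
\[
f=\phi-\phi(\cdot-1)+\phi(\cdot-2)=h+h(\cdot-3)
\]
satisfies (c), yet it has the same magnitude as $h-h(\cdot-3)\in\mathcal S(\phi)$.
\end{example}

Our set $\mathcal K(f)$ agrees with that of \cite{CW} when $\kappa_\pm$ are finite. Otherwise it is taken to be empty in \cite{CW}, which removes \eqref{cw2.eq}. That condition is still needed.

\begin{example}\label{inf.ex}
Let $L=3$, let $c_k=0$ for $k<0$, and let
\[
(c_0,c_1,c_2,\ldots)=(1,i,i,1,i,1,i,\ldots),
\]
with $1$ and $i$ alternating from $c_3$ on. Then $\kappa_+=+\infty$ and \eqref{cw1.eq} holds. But \eqref{span.eq} fails for $m=0$ and $n=3$, so $f$ is not conjugate phase retrievable.
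\end{example}

\section{Phaseless (Hermite) sampling in a complex shift-invariant space}\label{sampling.sec}

In this section we combine Lemma \ref{glue.lem} with the Gram matrix argument of \cite{CW} to obtain \cite[Theorems 3.1 and 3.5]{CW}. Write $\Phi(x)=(\phi(x+l))_{0\le l<L}$, a column vector, and let $\mathbb H_L$ be the space of real symmetric $L\times L$ matrices.

\begin{theorem}\label{sampling.thm}
Let $\phi$ be a real-valued continuous function of support length $L\ge2$.
\begin{itemize}
\item[(i)] Suppose that the matrices $\Phi(x)\Phi(x)^T$, $0<x<1$, span $\mathbb H_L$. Then $\mathcal S(\phi)$ is locally conjugate phase retrievable on every $I_j$. Moreover, there is a set $\Gamma\subset(0,1)$ of $L(L+1)/2$ points such that every $f\in\mathcal S(\phi)$ satisfying \eqref{span.eq} is determined up to $O(2)$ by $|f|$ on $\Gamma+\Z$.
\item[(ii)] Suppose that $\phi$ is differentiable and that the matrices $\Phi(x)\Phi(x)^T$ and $\Phi'(x)\Phi'(x)^T$, $0<x<1$, together span $\mathbb H_L$. Then there are $\Gamma,\Gamma'\subset(0,1)$ with $\#\Gamma+\#\Gamma'=L(L+1)/2$ such that every $f\in\mathcal S(\phi)$ satisfying \eqref{span.eq} is determined up to $O(2)$ by $|f|$ on $\Gamma+\Z$ and $|f'|$ on $\Gamma'+\Z$.
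\end{itemize}
\end{theorem}

\begin{proof}
Choose the points so that the corresponding matrices form a basis of $\mathbb H_L$. Let $G_j=(\langle c_{j-l},c_{j-l'}\rangle)_{0\le l,l'<L}$. For $0<x<1$ we have
\[
|f(x+j)|^2=\operatorname{Tr}\big(G_j\Phi(x)\Phi(x)^T\big),
\]
and in (ii) the same holds with $f'$ and $\Phi'$. So the samples in $I_j$ determine $G_j$. Two families of vectors in the plane with the same Gram matrix differ by an orthogonal map. Hence the samples determine any $L$ consecutive coefficients up to $O(2)$. This proves the local assertion in (i), and Lemma \ref{glue.lem} gives the rest.
\end{proof}

\section{Phaseless Hermite sampling in a complex spline space}\label{spline.sec}

Let $B_N$ be the $N$-fold convolution of the indicator function of $[0,1)$, and put $\mathcal B_N=\mathcal S(B_N)$. The support length is $L=N$. We use the standard fact that the shifts $B_N(\cdot-k)$, $j-N<k\le j$, restrict on $I_j$ to a basis of the polynomials of degree less than $N$ \cite[Chapter IX]{dB}. The following is \cite[Theorem 4.1]{CW}.

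\begin{theorem}\label{spline.thm}
Let $N\ge3$, and let $\Gamma,\Gamma'\subset(0,1)$ be any sets with $\#\Gamma=2N-1$ and $\#\Gamma'=2N-5$. Suppose that $f\in\mathcal B_N$ satisfies \eqref{span.eq}, or equivalently condition {\rm(c)} of Theorem \ref{global.thm}. If $g\in\mathcal B_N$ satisfies $|g|=|f|$ on $\Gamma+\Z$ and $|g'|=|f'|$ on $\Gamma'+\Z$, then $g=zf$ or $g=z\bar f$ with $|z|=1$.
\end{theorem}

The local step is a lemma on polynomials. We write $\bar p$ for the polynomial whose coefficients are the conjugates of those of $p$, so that $p\bar p=|p|^2$ on $\R$.

\begin{lemma}\label{poly.lem}
Let $N\ge3$, and let $p,q$ be complex polynomials of degree less than $N$. If $|p|=|q|$ at $2N-1$ distinct real points and $|p'|=|q'|$ at $2N-5$ distinct real points, then $q=zp$ or $q=z\bar p$ with $|z|=1$.
\end{lemma}

In terms of coefficients, this says that $4N-6$ explicit real vectors do conjugate phase retrieval in $\C^N$, which is \cite[Lemma 4.2]{CW}. With magnitudes known on all of $\R$, the conclusion goes back to McDonald \cite{McD}. For $p=\rho e^{i\theta}$, those magnitudes determine $(\theta')^2$; see \cite[Section 2.5]{LLW}. Identity \eqref{wronskian.eq} below expresses this fact without denominators, and in this form it also yields the number of samples.

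\begin{proof}[Proof of Theorem \ref{spline.thm}]
Write $f=\sum_kc_kB_N(\cdot-k)$ and $g=\sum_kd_kB_N(\cdot-k)$. By Lemma \ref{poly.lem}, $g=U_jf$ on $I_j$ for some $U_j\in O(2)$. The basis property gives $d_k=U_jc_k$ for $j-N<k\le j$. Now apply Lemma \ref{glue.lem}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{poly.lem}]
The polynomial $p\bar p-q\bar q$ has degree at most $2N-2$ and has $2N-1$ zeros, so $p\bar p=q\bar q$. The claim is clear for constants, so assume that $p$ and $q$ have common degree $s\ge1$. Put $D=p'\bar p'-q'\bar q'$. Expanding, and then substituting $p\bar p=q\bar q$, we get
\begin{equation}\label{wronskian.eq}
(pq'-p'q)(\bar pq'-\bar p'q)=p\bar p\,(q')^2-(p\bar p)'qq'+p'\bar p'q^2=q^2D.
\end{equation}
Each factor on the left has degree at most $2s-2$, because its terms of degree $2s-1$ cancel. If $D$ were nonzero, its degree would thus be at most $2s-4\le2N-6$. As $D$ has $2N-5$ zeros, $D=0$. So one factor on the left vanishes identically, that is, $q/p$ or $q/\bar p$ is constant. The constant has modulus one because $p\bar p=q\bar q$.
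\end{proof}

\end{document}
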